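# SHRINKAGE THAT IS MINIMAX ON EVERY SUBSET OF $k$ NORMAL MEANS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ normal means are to be estimated from independent observations with known, possibly unequal, variances. A minimax estimator guarantees that shrinkage does not raise the total risk, but it may raise the risk on the subset of means that a user cares about. We call an estimator $k$-minimax if it is minimax on all subsets of at least $k$ means at once. We determine how much Bayes risk such an estimator can remove under a normal second-level model with a fixed positive variance, when the sampling variances are bounded away from zero and infinity. The answer is zero for $k\le2$ and has order $n/\sqrt{\log(en/k)}$ for every $3\le k\le n$. An explicit estimator attains this order. If $k\to\infty$, $k/n\to0$ and $\log k/\log n$ converges, we also find the exact asymptotic constant. It is set by the greatest distance at which $k$ outlying means can escape detection. This distance has a closed form for small and for large $k$, and solves an extremal problem for entire functions in between. Under a condition on the design, the constant is attained without knowledge of the prior parameters.

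*Key words and phrases:* Empirical Bayes, Fay–Herriot model, incompletely specified loss, minimax estimation, small-area estimation, sparse mixture detection, unequal variance.

## 1. Introduction

Let $Y=(Y_1,\ldots,Y_n)^{\mathrm T}$ have independent components

$$Y_j\mid\theta_j\sim \mathrm N(\theta_j,d_j),\qquad j=1,\ldots,n,\tag{1.1}$$

with unknown means and known variances. Let $X=(x_1,\ldots,x_n)^{\mathrm T}$ be a fixed $n\times q$ covariate matrix of rank $q\ge0$. The excess risk of an estimator $\delta$ in coordinate $j$ is

$$e_j(\delta,\theta)=E_\theta\{(\delta_j-\theta_j)^2\}-d_j .$$

Thus $\delta$ is minimax if and only if $\sum_je_j(\delta,\theta)\le0$ for all $\theta\in\mathbb R^n$. Its gain under a prior $\pi$ is $G(\delta,\pi)=-\int\sum_je_j(\delta,\theta)\,\pi(\mathrm d\theta)$. We use the second-level model $\pi_{\gamma,\beta}$ of Fay and Herriot (1979), in which the means are independent and

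$$\theta_j\sim \mathrm N(x_j^{\mathrm T}\beta,\gamma),\qquad j=1,\ldots,n.\tag{1.2}$$

The Bayes rule gains $\sum_jd_j^*$, where $d_j^*=d_j^2/(d_j+\gamma)$.

Berger (1982) and Tan (2015) showed that a minimax estimator can collect all but a few terms of this sum. Tan (2016) built Steinized empirical Bayes estimators on that fact, aiming to profit from (1.2) when it is right and to be protected when it is wrong. The protection, however, concerns only the sum over all $n$ coordinates. In the baseball application of Tan (2016), which follows Brown (2008), estimates are computed for 567 players and scored on 499 of them. Similarly, an agency publishes one set of small-area estimates, and each user looks at a different set of areas. A misspecified model does its damage on particular subsets, and these are not known in advance.

We therefore call $\delta$ **$k$-minimax** if

$$\sum_{j\in S}e_j(\delta,\theta)\le0\quad\text{for all }\theta\in\mathbb R^n\text{ and all }S\subset\{1,\ldots,n\}\text{ with }|S|\ge k.\tag{1.3}$$

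By averaging, it suffices to check sets of size $k$. The set $S$ may be chosen with knowledge of $\theta$, though not of the sampling errors. The quantity of interest is

$$G_{n,k}=\sup\{G(\delta,\pi_{\gamma,\beta}):\ \delta\text{ is $k$-minimax}\}.$$

The estimators in the supremum may depend on $(\gamma,\beta)$. By translation, $G_{n,k}$ does not depend on $X\beta$.

Condition (1.3) is an instance of the incompletely specified losses of Brown (1975) and Shinozaki (1980), who studied when one estimator improves on $Y$ under a whole class of losses. The existence of some improvement for $k\ge3$ is classical, but the usual construction gains very little. With unit variances and $c>0$, the estimator $(1-c/\|Y\|^2)Y$ has

$$\sum_{j\in S}e_j=E_\theta\Big[\frac{c}{\|Y\|^2}\Big\{(c+4)\frac{\|Y_S\|^2}{\|Y\|^2}-2|S|\Big\}\Big].$$

Letting one mean in $S$ tend to infinity shows that it is $k$-minimax only if $c\le2(k-2)$. Its gain is then at most $4(k-2)$, however large $n$ is. A different line of work permits a bounded positive excess risk in each coordinate (Hodges and Lehmann (1952); Efron and Morris (1971, 1972); Bickel (1983)). We know of no published result that determines the size of $G_{n,k}$ for $3\le k=o(n)$.

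We obtain three results. The first is an explicit $k$-minimax estimator, which allows covariates of small leverage. For bounded variances and fixed $\gamma>0$, it attains the best possible order,

$$G_{n,k}\asymp n/\sqrt{\log(en/k)},\qquad 3\le k\le n.$$

Protecting every triple of means therefore costs only a factor of order $\sqrt{\log n}$ relative to the Bayes rule.

The second and main result is the exact asymptotic value. If in addition $k\to\infty$, $k/n\to0$ and $\log k/\log n$ converges, then

$$G_{n,k}\sim\frac{8}{\sqrt{2\pi\gamma}}\sum_{j=1}^n\frac{d_j^2}{t_j},\tag{1.4}$$

where $t_j$ is the greatest distance from the regression surface at which $k$ means can be hidden at noise level $d_j$. With $B_j=d_j/(d_j+\gamma)$,

$$t_j\sim\begin{cases}\sqrt{2(\gamma+d_j)\log n}-\sqrt{2d_j\log k},& k\le n^{B_j/4},\\[2pt] \sqrt{2\gamma\log(n/k)},&k\ge n^{B_j}.\end{cases}$$

Section 3.2 characterizes $t_j$ in the remaining range. The third result is that, under a design condition, (1.4) is attained by an exactly $k$-minimax estimator that does not use $(\gamma,\beta)$.

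Several ingredients have earlier sources. Truncation at an order statistic is due to Stein (1981). Maruyama (2014), extending Zhou and Hwang (2005), proved minimaxity under total loss for shrinkage based on the maximum norm. The distance $t_j$ is related to the detection boundaries of Ingster (1997), Donoho and Jin (2004) and Cai, Jeng, and Jin (2011). It differs from them because the remaining means can be rearranged to conceal the outliers. Our treatment of this feature follows the convex duality approach to functional estimation of Donoho and Liu (1991), and its combination with complex analysis in Polyanskiy and Wu (2019).

All proofs are in the Supplementary Material at the end of the article.

## 2. Steinization by an Order Statistic

Choose $A=\mathrm{diag}(a_1,\ldots,a_n)$ with $a_j>0$, and put $w_j=a_j^2d_j^2$. Let $H=(h_{ij})$ be the orthogonal projection onto the column space of $AX$, with $H=0$ if $q=0$, and let $\bar h=\max_jh_{jj}$. The scaled weighted least squares residuals are $Z=(I-H)AY$. For an integer $m\ge1$, let $T$ be the $m$th largest of $|Z_1|,\ldots,|Z_n|$.

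Let $u$ be nonnegative, nondecreasing and continuously differentiable on $[0,1]$, and write $u_0=u(0)$. Define the odd function $U$ by $U(x)=u(x)$ for $0<x\le1$ and $U(x)=u(1)/x$ for $x>1$. The proposed estimator is

$$\delta_j=Y_j-\frac{d_ja_j}{T}\,U\Big(\frac{Z_j}{T}\Big).\tag{2.1}$$

Its risk is controlled by

$$c_0=\min_{0\le x\le1}\big[2(1-\bar h)u'(x)-u^2(x)-2\bar h\{u(x)+xu'(x)\}\big],\qquad c_1=u^2(1)+2u(1),$$

$$c(S)=c_0\sum_{j\in S}w_j-m(c_0+c_1)\max_{j\in S}w_j .$$

The last quantity plays the role of $c(D,A)$ in Tan (2015, 2016).

**Theorem 1.** *Assume that $\bar h<1/2$, $n-m-q\ge2$ and $c_0\ge0$. Let $f_j$ be the density of $Z_j$ at zero under $\theta$. For every $\theta$ and every nonempty $S$, the estimator (2.1) satisfies*

$$\sum_{j\in S}e_j(\delta,\theta)\le-c(S)E_\theta(T^{-2})-4u_0(1-\bar h)\sum_{j\in S}w_jf_j\,E_\theta(T^{-1}\mid Z_j=0).\tag{2.2}$$

*If $c(S)\ge0$ whenever $|S|=k$, then $\delta$ is $k$-minimax. In that case, for all $\gamma\ge0$ and all $\beta$,*

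$$G(\delta,\pi_{\gamma,\beta})\ge\frac{2u_0(1-\bar h)\sum_jw_j}{\max_j\{a_j^2(d_j+\gamma)\}\,\sqrt{\pi\log(2n/m)}}.\tag{2.3}$$

Only the $m$ largest residuals contribute positive terms to Stein's unbiased estimate of the excess risk. Each such term has order at most $T^{-2}$, and every other coordinate contributes a negative term of that order, wherever its mean lies. This gives (1.3). The jump of $U$ at zero adds a gain of the larger order $T^{-1}$.

With equal variances, $q=0$, $m=1$ and $u(x)$ proportional to $x$, (2.1) has the maximum-norm form of Maruyama (2014). That choice has no jump, and the first term of (2.2) yields only the order $n/\log n$.

**Corollary 1.** (i) *Let $3\le k\le n$, $a_j=1/d_j$, $m=\lfloor k/3\rfloor$ and $u(x)=(1+2x)/30$. If $\bar h\le1/30$, then $c(S)\ge k/540$ for $|S|=k$, so $\delta$ is $k$-minimax. For all $\gamma\ge0$ and all $\beta$,*

$$G(\delta,\pi_{\gamma,\beta})\ge\frac{n\min_jd_j^*}{28\sqrt{\log(10n/k)}}.$$

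(ii) *Fix $\gamma$, and let $a_j=(d_j+\gamma)^{-1/2}$, $m=1$ and*

$$u(x)=2\rho^2/(1-\rho x),\qquad0<\rho<1.\tag{2.4}$$

*Suppose that the $d_j$ stay in a fixed compact subset of $(0,\infty)$, that $k\to\infty$ and that $\bar h\to0$. If $\rho\to1$ slowly enough, then $\delta$ is $k$-minimax for large $n$, and*

$$G(\delta,\pi_{\gamma,\beta})\ge\frac{4-o(1)}{\sqrt{\pi\log n}}\sum_jd_j^*.$$

The weights in (i) are those of Berger's (1976) minimax estimator, and they require no restriction on the variances. In (ii), $w_j$ equals the Bayes gain $d_j^*$. In both cases, $k$-minimaxity holds whether or not (1.2) is correct.

## 3. Asymptotic Theory

We now consider all estimators. The variances may depend on $n$, subject to the following assumption.

(A1) $\gamma>0$ is fixed, and $d_-\le d_j\le d_+$ for fixed constants $0<d_-\le d_+<\infty$.

### 3.1. Order of the optimal gain

**Theorem 2.** *Assume* (A1) *and $n\ge3$. Then $G_{n,1}=G_{n,2}=0$, and for $3\le k\le n$,*

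$$\frac{d_-^2}{28(d_-+\gamma)}\,\frac{n}{\sqrt{\log(10n/k)}}\le G_{n,k}\le\Big(\frac{4d_+^2}{\gamma}+5d_+\Big)\frac{n}{\sqrt{\log(en/k)}}.$$

Thus the estimator of Corollary 1(i), which uses neither $\gamma$ nor $\beta$, has the optimal order for every $k\ge3$.

### 3.2. The hiding distance

Fix a variance $d$ and write $v=\gamma+d$. Define

$$\omega(s)=\min\Big(1,\frac12+\frac{s^2}{4v}\Big),\qquad\psi(x)=\sup_{s\in\mathbb R}\Big\{\omega(s)-\frac{(s-x)^2}{2d}\Big\}.\tag{3.1}$$

With $x_0=\sqrt{2v}-d/\sqrt{2v}$, direct maximization gives

$$\psi(x)=\begin{cases}\dfrac12+\dfrac{x^2}{2(2\gamma+d)},&|x|\le x_0,\\[8pt]1-\dfrac{(\sqrt{2v}-|x|)_+^2}{2d},&|x|\ge x_0.\end{cases}\tag{3.2}$$

For $\lambda>0$, call an entire function $f$ *$\lambda$-feasible* if, for all real $x$ and $y$,

$$\log|f(x+iy)|\le\lambda\Big\{\psi(x)+\frac{y^2}{2d}\Big\},\qquad\log|f(x)|\le\frac{\lambda x^2}{2\gamma}.\tag{3.3}$$

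For $0\le\alpha<1$, set

$$\Psi(x)=\sup\{\lambda^{-1}\log|f(x)|:\ \lambda>0,\ f\text{ is $\lambda$-feasible}\},\qquad\tau_{\gamma,d}(\alpha)=\sup\{x\ge0:\Psi(x)<1-\alpha\}.$$

This is a weighted extremal function of the kind studied in potential theory (Saff and Totik (1997)). Its statistical meaning comes from testing for outliers by estimating $\sum_jf(\theta_j/\sqrt{\log n})$, with $f\ge0$ and $\lambda=\log n$. The first constraint in (3.3) controls the noise of an unbiased estimate of this sum. The second controls the size of the sum under the prior. Lemmas 3 and 5 below show that $n^\alpha$ means can be hidden within distance $\tau_{\gamma,d}(\alpha)\sqrt{\log n}$, and no further to first order.

**Lemma 1.** *Let $B=d/(d+\gamma)$ and $\tau=\tau_{\gamma,d}(\alpha)$.*

(i) *We have $\sqrt{2\gamma(1-\alpha)}\le\tau\le\sqrt{2v}-\sqrt{2d\alpha}$. The first inequality is an equality if $\alpha\ge B$, and the second is an equality if $\alpha\le B/4$.*

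(ii) *$\Psi$ is even and nondecreasing in $|x|$, and $\Psi(x)<1-\alpha$ for $|x|<\tau$. If $\alpha>0$, then $\Psi(x)>1-\alpha$ for $|x|>\tau$.*

(iii) *$\tau$ is nondecreasing in each of $\gamma$ and $d$, and $\tau_{c\gamma,cd}=\sqrt c\,\tau_{\gamma,d}$. Hence multiplying either parameter by $c\ge1$ multiplies $\tau$ by at most $\sqrt c$.*

### 3.3. Exact value of the optimal gain

We add a condition on the subset size.

(A2) As $n\to\infty$, we have $k\to\infty$, $k/n\to0$ and $\log k/\log n\to\alpha\in[0,1]$.

The last requirement can always be met by passing to a subsequence. Define

$$t_j=\tau_{\gamma,d_j}(\alpha)\sqrt{\log n}\quad\text{if }\alpha<1,\qquad t_j=\sqrt{2\gamma\log(n/k)}\quad\text{if }\alpha=1.$$

**Theorem 3.** *Under* (A1) *and* (A2),

$$G_{n,k}=\{1+o(1)\}\frac{8}{\sqrt{2\pi\gamma}}\sum_{j=1}^n\frac{d_j^2}{t_j}.$$

*In particular, if $k\to\infty$ and $k=n^{o(1)}$, then*

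$$G_{n,k}\sim\frac{4}{\sqrt{\pi\log n}}\sum_{j=1}^nd_j^*\sqrt{1+d_j/\gamma}.\tag{3.4}$$

The formula can be read as follows, taking $X\beta=0$. An estimator cannot rule out that $k$ means lie at any given place in $[-t_j,t_j]$, so it must do essentially no harm anywhere in that interval. Its gain is then bounded through the Fisher information of a function that nearly majorizes the prior density and vanishes at $\pm t_j$. The best such function is $p_0(1-|\theta|/t_j)_+^2$, where $p_0=(2\pi\gamma)^{-1/2}$. Its information is $8p_0/t_j$.

Comparing (3.4) with Corollary 1(ii), the explicit estimator achieves asymptotically at least the fraction $\{\gamma/(\gamma+d_+)\}^{1/2}$ of the optimum when $\alpha=0$. Its jump earns a gain proportional to the peak of the marginal density of $Y_j$, whereas the optimum involves the peak of the prior density. We close this gap by replacing the jump with the integral of a deconvolution kernel.

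The upper bounds use $k$-minimaxity only through its consequence

$$\sup_\theta\sum_{j=1}^n\{e_j(\delta,\theta)\}_+\le kd_+.\tag{3.5}$$

For $k\ge3$, Theorems 2 and 3 therefore also give the largest gain among all estimators whose total harm, summed over the coordinates that are harmed, never exceeds $kd_+$.

Finally, the prior parameters need not be known under the following design condition.

(A3) $q$ is fixed, and there are sets $P\subset\{1,\ldots,n\}$ of size $\lfloor k/2\rfloor$ such that $\max_{j\le n}x_j^{\mathrm T}(\sum_{i\in P}x_ix_i^{\mathrm T})^{-1}x_j\to0$.

This condition is void for $q=0$. It follows from (A2) when the only covariate is an intercept.

**Theorem 4.** *Assume the variance bounds in* (A1), *together with* (A2) *and* (A3). *There are estimators $\delta^{(n)}$, not depending on $(\gamma,\beta)$, that are $k$-minimax for every $n$ and satisfy $G(\delta^{(n)},\pi_{\gamma,\beta})/G_{n,k}\to1$ for every $\gamma>0$ and every $\beta$.*

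## 4. Conclusion

The guarantee that motivates Steinized empirical Bayes estimation can be extended from the total risk to the risk on every subset of $k\ge3$ means. The fraction of the Bayes gain that survives has order $\{\log(en/k)\}^{-1/2}$. Under (A2), its exact value is determined by how far a group of $k$ means can stray without being detected.

Some questions remain open. For fixed $k$, and for $k$ proportional to $n$, we have determined only the order of $G_{n,k}$. For $B/4<\alpha<B$, we have a characterization of the hiding distance but no closed form. The estimators that attain the exact constant are designed for the proof, and convergence to the limit should be expected to be slow. Estimator (2.1), by contrast, is simple to compute and has a guarantee at each sample size. We have not optimized its constants or studied it numerically.

## Supplementary Material: Proofs

Write $\varphi_d$ for the $\mathrm N(0,d)$ density, and put

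$$p=\varphi_\gamma,\qquad p_0=p(0),\qquad\varepsilon_j=Y_j-\theta_j,\qquad\ell=\log n,\qquad L=\log(n/k).$$

Under (A1) and (A2), Lemma 1(i) gives $t_j\asymp\sqrt L$ uniformly in $j$. Constants $C$ do not depend on $n$, $j$ or $\theta$. Randomized estimators may be used, because taking the conditional expectation given $Y$ increases no $e_j$. In Sections S3 and S4 we take $X\beta=0$ and write $\pi=\pi_{\gamma,0}$.

### S1. Proofs of Theorem 1 and Corollary 1

We first record a bound on order statistics. Let $T$ be the $m$th largest absolute value among $n$ centered normal variables $Z_i$ with variances at most $\sigma^2$. For $s>0$, we have $me^{sT}\le\sum_i(e^{sZ_i}+e^{-sZ_i})$. Jensen's inequality and optimization over $s$ give

$$E(T)\le\sigma\sqrt{2\log(2n/m)}.\tag{S.1}$$

**Proof of Theorem 1.** The statistic $T$ is the minimum of $\max_{i\in J}|Z_i|$ over sets $J$ of size $n-m+1$. The corresponding rows of $I-H$ have rank at least $n-m+1-q\ge3$. Hence $E_\theta(T^{-2})<\infty$, and almost every line parallel to a coordinate axis avoids $\{T=0\}$. Since $|h_{ij}|\le\bar h<1/2$, no two rows of $I-H$ agree up to sign. Ties among the $|Z_i|$ therefore have probability zero.

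Let $g_j=\delta_j-Y_j$ and $\partial_j=\partial/\partial Y_j$, so that $\partial_jZ_i=a_j(1\{i=j\}-h_{ij})$. If $|Z_j|\ge T$, then $g_j=-d_ja_ju(1)/Z_j$ locally, and

$$g_j^2+2d_j\partial_jg_j=w_j\frac{u^2(1)+2u(1)(1-h_{jj})}{Z_j^2}\le\frac{c_1w_j}{T^2}.$$

If $0<|Z_j|<T$, then $T=|Z_i|$ locally for some $i\ne j$, so $|\partial_jT|\le a_j\bar h$. With $x=Z_j/T$,

$$g_j^2+2d_j\partial_jg_j=\frac{w_j}{T^2}\Big[U^2(x)-2(1-h_{jj})U'(x)+2\{U(x)+xU'(x)\}\frac{\partial_jT}{a_j}\Big]\le-\frac{c_0w_j}{T^2}.$$

Exactly $m$ indices are of the first kind. The sum of these expressions over $S$ is thus at most $-c(S)/T^2$.

On almost every line in direction $j$, the function $g_j$ is locally Lipschitz except for one jump, of size $-2u_0d_ja_j/T$, at $Z_j=0$. Both $g_j^2$ and $|\partial_jg_j|$ are bounded by multiples of $T^{-2}$. Integration by parts on the two sides of the jump gives

$$e_j=E_\theta(g_j^2+2d_j\partial_jg_j)-4u_0w_j(1-h_{jj})f_jE_\theta(T^{-1}\mid Z_j=0).$$

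Here the change of variable from $Y_j$ to $Z_j$ contributes the factor $a_j(1-h_{jj})$. This proves (2.2).

For (2.3), drop the first term on the right of (2.2), average over all sets of size $k$, and integrate over the prior. The last term keeps its form, with the marginal law of $Z$ in place of its law given $\theta$. Marginally, $Z$ is centered normal with variances at most $\sigma^2=\max_ja_j^2(d_j+\gamma)$. The same is true conditionally on $Z_j=0$. The marginal density of $Z_j$ at zero is therefore at least $(2\pi\sigma^2)^{-1/2}$. By Jensen's inequality and (S.1),

$$E(T^{-1}\mid Z_j=0)\ge\{2\sigma^2\log(2n/m)\}^{-1/2}.$$

These two bounds give (2.3). $\square$

**Proof of Corollary 1.** In (i), $w_j=1$, $c_1=189/900$ and $c_0\ge97/900$. Hence $c(S)\ge k(2c_0-c_1)/3\ge k/540$. Since $q=\mathrm{tr}(H)\le n/30$ and $m\le n/3$, the integer $n-m-q$ is at least $19n/30>1$. Apply (2.3), using $m\ge k/5$.

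In (ii), $w_j=d_j^*$, $u_0=2\rho^2$, and

$$2u'(x)-u^2(x)=\frac{4\rho^3(1-\rho)}{(1-\rho x)^2}\ge4\rho^3(1-\rho).$$

For each fixed $\rho$, it follows that $c_0$ is bounded away from zero for large $n$, and that $c(S)\ge0$ once $k$ is large. Apply (2.3) and let $\rho\to1$ slowly. $\square$

### S2. Proof of Lemma 1

The function $\psi$ is even, nondecreasing in $|x|$, and strictly increasing on $[0,\sqrt{2v}]$. If $f$ is $\lambda$-feasible and $-1\le r\le1$, then $z\mapsto f(rz)$ is also $\lambda$-feasible. Hence $\Psi$ is even and nondecreasing in $|x|$, and $\Psi(x)<1-\alpha$ for $|x|<\tau$.

(i) By (3.3), $\Psi(x)\le\min\{\psi(x),x^2/(2\gamma)\}$, which gives the lower bound on $\tau$. For $|s|\le\sqrt{2v}$, the function

$$f(z)=\exp\{s^2/(2v)-(z-s)^2/(2d)\}$$

is $1$-feasible. Indeed, $s^2/(2v)\le\omega(s)$, and $s^2/v\le x^2/\gamma+(x-s)^2/d$ for all real $x$. Taking $s=\sqrt{2v}$ gives $\Psi(x)\ge1-(\sqrt{2v}-x)^2/(2d)$, and hence the upper bound on $\tau$.

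If $\alpha\le B/4$, then $x=\sqrt{2v}-\sqrt{2d\alpha}$ is at least $x_0$, so $\psi(x)=1-\alpha$. Since $\Psi\le\psi$, the upper bound is attained. If $\alpha\ge B$, take $x=\sqrt{2\gamma(1-\alpha)}$ and $s=vx/\gamma\le\sqrt{2v}$. Then $\Psi(x)\ge x^2/(2\gamma)=1-\alpha$, so the lower bound is attained.

(ii) For $\alpha>0$, part (i) gives $0<\tau<\sqrt{2v}$. It remains to show that $\Psi$ is strictly increasing on $(0,\sqrt{2v})$. Let $0<x_1<x_2<\sqrt{2v}$ and $r=x_1/x_2$. Choose $K$ so large that $J=\{x:K(x-x_2)^2\le1\}$ lies in $(0,\sqrt{2v})$. Choose $\zeta>0$ such that

$$\zeta K\le\frac{1-r^2}{2d},\qquad\zeta\le\min_{x\in J}\{\psi(x)-\psi(rx)\},\qquad\zeta\le\min_{x\in J}\frac{(1-r^2)x^2}{2\gamma}.$$

If $f$ is $\lambda$-feasible, then so is $f(rz)\exp[\lambda\zeta\{1-K(z-x_2)^2\}]$. Evaluating at $x_2$ gives $\Psi(x_2)\ge\Psi(x_1)+\zeta$.

(iii) Homogeneity follows by rescaling $z$. For monotonicity, it suffices that the right sides of (3.3) are nonincreasing in $\gamma$ and $d$. This is clear except for the dependence of $\psi$ on $d$. The first branch of (3.2) is nonincreasing in $d$. On the second branch, $b=(\sqrt{2v}-|x|)_+\le d/\sqrt{2v}$, and the derivative in $d$ is $b^2/(2d^2)-b/(d\sqrt{2v})\le0$. $\square$

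### S3. Upper bounds

A $k$-minimax estimator has fewer than $k$ positive values $e_j$ at any $\theta$. Complete their index set to a set of size $k$. Each added coordinate has $e_j\ge-d_+$, so (1.3) implies (3.5).

Let $f_s(x)=p_0(1-|x|/s)_+^2$ and $r(s)=\int(p-f_s)_+$. We have $s\{p(x)-f_s(x)\}_+\le2|x|p(x)$, and for each $x\ne0$ the left side vanishes when $s$ is large. By dominated convergence,

$$r(s)\le2\sqrt\gamma/s\quad\text{for all }s>0,\qquad r(s)=o(1/s)\quad\text{as }s\to\infty.$$

**Lemma 2.** *Let $F_j$ be a probability measure that dominates $\mu$ times Lebesgue measure on $[-s_j,s_j]$, where $\mu>0$. Let $\Delta$ be the total variation distance between the laws of $Y$ under the priors $F=\bigotimes_jF_j$ and $\pi$. Every $\delta$ satisfying (3.5) has*

$$G(\delta,\pi)\le\sum_j\Big\{\frac{8p_0d_j^2}{s_j}+d_jr(s_j)+8p_0s_j^3\Delta\Big\}+\frac{p_0kd_+}{\mu}.$$

**Proof.** Fix $j$, and write $s=s_j$ and $d=d_j$. Let $\bar e^{\pi}(x)$ and $\bar e^F(x)$ be the averages of $e_j$ over the other means, under the respective priors, with $\theta_j=x$. Define $\tilde e^\pi$ and $\tilde e^F$ in the same way for the projection of $\delta_j$ onto $[-s,s]$. For $|x|\le s$, projection does not increase the loss and makes it at most $4s^2$. Therefore

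$$-d\le\tilde e^\pi(x)\le\bar e^\pi(x),\qquad\tilde e^\pi(x)\le\tilde e^F(x)+4s^2\Delta\le\bar e^F(x)+4s^2\Delta .$$

We use the van Trees inequality (Gill and Levit (1995)). For an absolutely continuous prior density $f$ on $[-s,s]$ that vanishes at both ends, it bounds the Bayes risk for a $\mathrm N(x,d)$ observation below by $(d^{-1}+\int f'^2/f)^{-1}$, which is at least $d-d^2\int f'^2/f$. The other observations act as independent randomization. Applying the inequality to $f_s$ after normalization gives

$$-\int\tilde e^\pi f_s\le d^2\int_{-s}^s\frac{f_s'^2}{f_s}=\frac{8p_0d^2}{s}.$$

On $[-s,s]$, we have $\tilde e^\pi(f_s-p)\le p_0(\tilde e^\pi)_++d(p-f_s)_+$. Outside this interval, $-\bar e^\pi p\le d(p-f_s)_+$. Consequently

$$-\int\bar e^\pi p\le\frac{8p_0d^2}{s}+d\,r(s)+p_0\int_{-s}^s(\tilde e^\pi)_+ .$$

The last integral is at most $8s^3\Delta+\mu^{-1}\int(e_j)_+\,\mathrm dF$. Sum over $j$ and use (3.5). $\square$

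**Proof of Theorem 2.** The lower bound is Corollary 1(i) with $q=0$. For the upper bound, apply Lemma 2 with $F=\pi$, $\Delta=0$, $s_j^2=\gamma\log(en/k)$ and $\mu=p_0(en/k)^{-1/2}$. The last term is $kd_+(en/k)^{1/2}$, which is at most $e\,d_+n/\sqrt{\log(en/k)}$.

Suppose that $\delta$ is $2$-minimax, and fix all means except $\theta_i$ and $\theta_j$. Then $(\delta_i,\delta_j)$ is a randomized estimator that is at least as good as $(Y_i,Y_j)$. The latter is admissible in dimension two (Stein (1956); James and Stein (1961)), so $e_i+e_j=0$ identically. Summing over pairs gives $G_{n,2}=0$, and hence $G_{n,1}=0$. $\square$

**Lemma 3.** *Fix $d$, $0\le\alpha<1$ and $0<x_1<\tau_{\gamma,d}(\alpha)$. For all sufficiently small $\zeta>0$ and all large $n$, there is a probability measure $F$ that dominates $n^{\alpha+\zeta-1}/2$ times Lebesgue measure on $[-x_1\sqrt\ell,x_1\sqrt\ell]$ and satisfies*

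$$\int\big(\sqrt{F*\varphi_d}-\sqrt{\varphi_v}\big)^2\le8n^{-1-\zeta}.$$

**Proof.** Choose $x_2\in(x_1,\tau)$, and let $\zeta$ satisfy $\Psi(x_2)\le1-\alpha-3\zeta$. Put $t=x_1\sqrt\ell$ and $\mu=n^{\alpha+\zeta-1}$. Let $\nu$ be Lebesgue measure on $[-t,t]$.

*Step 1: duality.* For a finite nonnegative measure $F'$, put $g=(\mu\nu+F')*\varphi_d$ and

$$J(F')=\max_{|\chi|\le1}\Big\{\int\chi\,(g-\varphi_v)-\frac12\int\chi^2\varphi_v\Big\}.$$

Maximize pointwise, and use $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)$ for $x\ge-1$. This gives $\int(\sqrt g-\sqrt{\varphi_v})^2\le2J(F')$.

It is enough to show that $\inf J<n^{-1-\zeta}$. Indeed, if $J(F')<n^{-1-\zeta}$, then the mass of $\mu\nu+F'$ tends to one. Normalizing this measure at most doubles the $L^2$ distance between the square roots.

The expression in braces is affine in $F'$. It is concave and weak-star upper semicontinuous in $\chi$, which ranges over the weak-star compact unit ball of $L^\infty$. Under these conditions, the minimax theorem of Fan (1953) allows the infimum and maximum to be exchanged. With $M=\chi*\varphi_d$, the infimum over $F'$ is $-\infty$ unless $M\ge0$ on $\mathbb R$. Thus

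$$\inf J=\max\Big\{\mu\int_{-t}^tM-\int Mp-\frac12\int\chi^2\varphi_v:\ |\chi|\le1,\ M\ge0\Big\}.$$

Suppose that this maximum is at least $n^{-1-\zeta}$. Take a maximizer and put $b=\mu\int_{-t}^tM$. Then

$$b\ge n^{-1-\zeta},\qquad\int Mp\le b,\qquad\int\chi^2\varphi_v\le2b.$$

*Step 2: a feasible function.* The function $M$ is entire, and

$$|M(x+iy)|\le e^{y^2/(2d)}\int|\chi(s)|\varphi_d(s-x)\,\mathrm ds.$$

Split the integral at $|s|=s_*=\sqrt{2v\ell}$. Use $|\chi|\le1$ on the outer part and the Cauchy–Schwarz inequality on the inner part. The integral divided by $b$ is then at most

$$2n^{1+\zeta}\sup_{|s|\ge s_*}e^{-(s-x)^2/(2d)}+Cn^{(1+\zeta)/2}\ell^{1/4}\sup_{|s|\le s_*}e^{s^2/(4v)-(s-x)^2/(2d)}.$$

By (3.1), this is at most $Cn^\zeta\exp\{\ell\psi(x/\sqrt\ell)\}$.

Let $M_1(z)=b^{-1}\int_{-1/2}^{1/2}M(z+s)\,\mathrm ds$. Since $\psi$ is Lipschitz,

$$|M_1(x+iy)|\le n^\zeta e^{C\sqrt\ell}\exp\{\ell\psi(x/\sqrt\ell)+y^2/(2d)\}.$$

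For real $x$ with $x^2\le2\gamma\ell$, the inequalities $M\ge0$ and $\int Mp\le b$ give

$$M_1(x)\le1/p(|x|+1/2)\le e^{C\sqrt\ell}e^{x^2/(2\gamma)}.$$

For $x^2>2\gamma\ell$, we have $M_1(x)\le1/b\le n^\zeta e^{x^2/(2\gamma)}$. Therefore $z\mapsto n^{-\zeta}e^{-C\sqrt\ell}M_1(z\sqrt\ell)$ is $\ell$-feasible.

*Step 3: contradiction.* By the definition of $\Psi$, we have $M_1(x)\le n^{1-\alpha-2\zeta+o(1)}$ uniformly for $|x|\le x_2\sqrt\ell$. Summing over the integers in $[-t-1,t+1]$ gives

$$n^{1-\alpha-\zeta}=\mu^{-1}=b^{-1}\int_{-t}^tM\le n^{1-\alpha-2\zeta+o(1)},$$

which is false for large $n$. $\square$

**Upper bound in Theorem 3.** Fix a small $\eta>0$. If $\alpha=1$, apply Lemma 2 with $F=\pi$, $s_j^2=2\gamma(1-\eta)L$ and $\mu=p(s_j)$. Its last term is $d_+ne^{-\eta L}=o(n/\sqrt L)$.

If $\alpha<1$, divide $[d_-,d_+]$ into finitely many cells whose endpoints have ratio at most $1+\eta$. For $d_j$ in a cell with lower endpoint $d$, take $F_j$ from Lemma 3 with $x_1=(1-\eta)\tau_{\gamma,d}(\alpha)$, using one $\zeta$ for all cells. Put $s_j=x_1\sqrt\ell$. By Lemma 1(iii), $s_j\ge(1-2\eta)t_j$.

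Adding noise does not increase Hellinger distance, and squared Hellinger distance is subadditive over products. Hence $\Delta=O(n^{-\zeta/2})$. The last term in Lemma 2 is $n^{1-\zeta+o(1)}$.

In both cases, $G_{n,k}\le(1-2\eta)^{-1}\sum_j8p_0d_j^2/t_j+o(n/\sqrt L)$. Let $\eta\to0$. $\square$

### S4. Lower bounds

We construct a scalar rule and a test for outlying means, and then combine them. Let $\mathcal P(C_0)$ be the class of priors with independent coordinates whose densities satisfy $p_j\le C_0\,p$.

**Lemma 4.** *Fix $\eta\in(0,1)$. There are positive constants $c_0,c_1,t_0,C$ and a probability density $\kappa$ with $\int_{-\eta}^\eta\kappa\ge1-\eta$ such that the following holds. For every $d\in[d_-,d_+]$ and $t>0$, there is a function $g_{d,t}$ with $|g_{d,t}|\le C/t$ such that, for scalar $Y\sim\mathrm N(\theta,d)$, the excess risk of $Y+g_{d,t}(Y)$ is at most*

$$d^2E_\theta\Big[\frac{c_11\{|Y|\ge t\}}{Y^2}-\frac{c_01\{|Y|<t\}}{t^2}\Big]-\frac{8(1-\eta)d^2\kappa(\theta)}{t}1\{t\ge t_0\}.\tag{S.2}$$

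**Proof.** The Hermite functions are complete in $L^2$. Hence there is a polynomial $Q$ such that $Q^2\varphi_{2d_+}$ is a probability density with mass at least $1-\eta/2$ on $[-\eta,\eta]$. This density is a finite linear combination of derivatives of $\varphi_{2d_+}$. It therefore equals $K_1*\varphi_{d_+}$, where $K_1$ is the same combination of derivatives of $\varphi_{d_+}$. Define

$$K(y)=(1-\eta/2)K_1(y)+(\eta/4)e^{-|y|},\qquad\kappa=K*\varphi_{d_+},$$

$$V(y)=2\int_{-\infty}^y(K*\varphi_{d_+-d})-1-\mathrm{sign}(y),$$

where $\varphi_0$ is the unit mass at zero. Then $\kappa$ has the required mass on $[-\eta,\eta]$, and $\kappa(\theta)\ge e^{-|\theta|}/C$. Also $|V(y)|\le Ce^{-|y|}$ uniformly in $d$, so $E_\theta|V(Y)|\le C\kappa(\theta)$. Integration by parts gives

$$E_\theta\{(Y-\theta)V(Y)\}=2d\{\kappa(\theta)-\varphi_d(\theta)\}.$$

Take $u$ from (2.4) with $\rho^2>1-\eta$. Let $c_0=4\rho^3(1-\rho)$ and $c_1=u^2(1)+2u(1)$, and set

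$$g_{d,t}(y)=-\frac dt\big[U(y/t)+u_0V(y)1\{t\ge t_0\}\big].$$

Without the term in $V$, integration by parts as in Section S1 bounds the excess risk by the first term of (S.2) minus $4u_0d^2\varphi_d(\theta)/t$. The term in $V$ adds

$$-\frac{4u_0d^2}{t}\{\kappa(\theta)-\varphi_d(\theta)\}+\frac{d^2}{t^2}E_\theta\{2u_0U(Y/t)V(Y)+u_0^2V^2(Y)\}.$$

The last expectation is at most $C\kappa(\theta)$. Since $4u_0>8(1-\eta)$, a large enough $t_0$ gives (S.2). $\square$

**Lemma 5.** *Assume* (A1) *and* (A2) *with $\alpha>0$, and fix $\eta\in(0,1)$. There are events $\mathcal A_n$, determined by $Y$ and auxiliary randomization, with the following properties.*

(a) *For each fixed $C_0$, $P(\mathcal A_n)\to1$ uniformly over priors in $\mathcal P(C_0)$.*

(b) *For each fixed $\xi>0$, $P_\theta(\mathcal A_n)\to0$ uniformly over all $\theta$ such that $|\theta_j|\ge(1+\eta)t_j$ for at least $\xi k$ indices.*

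**Proof.** *The case $\alpha=1$.* Put $s=\sqrt{2L/\gamma}$ and $W=\sum_j\cosh(sY_j)e^{-s^2d_j/2}$. Let $\mathcal A_n=\{W\le ne^{(1+\eta)L}\}$. Under a prior in $\mathcal P(C_0)$, we have $E(W)\le C_0ne^L$, which gives (a).

If $|\theta_j|\ge(1+\eta)t_j$, the $j$th term of $W$ is at least

$$\tfrac12e^{2(1+\eta)L}\exp\{s\,\mathrm{sign}(\theta_j)\varepsilon_j-s^2d_j/2\}.$$

The last factors are independent, with mean one and variance at most $e^{s^2d_+}=n^{o(1)}=o(k)$. By Chebyshev's inequality, with probability tending to one,

$$W\ge\xi ke^{2(1+\eta)L}/4=\xi ne^{(1+2\eta)L}/4.$$

This gives (b).

*The case $0<\alpha<1$.* Divide $[d_-,d_+]$ into cells as in Section S3. In each cell, add independent noise to raise all variances to the upper endpoint $d$. We construct an event for each cell, and $\mathcal A_n$ is their intersection. Sums below run over one cell.

Put $\tau=\tau_{\gamma,d}(\alpha)$, $x_1=\sqrt{1+\eta}\,\tau$ and $x_2=x_1+\sqrt{2v}+2$. By Lemma 1(iii), $|\theta_j|\ge(1+\eta)t_j$ implies $|\theta_j|\ge x_1\sqrt\ell$. First require $\max_j|Y_j|\le(x_2-1)\sqrt\ell$. This event satisfies (a), and its probability tends to zero if any $|\theta_j|>x_2\sqrt\ell$.

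Fix $r<1$ with $rx_1>\tau$. By Lemma 1(ii) and compactness, $\{x_1\le|x|\le x_2\}$ is covered by finitely many intervals $J$ with the following property. For each there are $\zeta>0$, $\lambda>0$ and a $\lambda$-feasible $f$ such that

$$\lambda^{-1}\log|f(rx)|\ge1-\alpha+2\zeta\qquad(x\in J).$$

Replacing $f(z)$ by $f(z)\overline{f(\bar z)}$ and $\lambda$ by $2\lambda$, we may assume that $f\ge0$ on $\mathbb R$. There are finitely many cells and intervals. It is therefore enough to detect, for one cell and one $J$, that $\sqrt\ell J$ contains at least $\xi'k$ means, for any fixed $\xi'>0$.

Let $M(z)=f(rz/\sqrt\ell)^{\lfloor\ell/\lambda\rfloor}$. For large $n$, we have $M\ge n^{1-\alpha+\zeta}$ on $\sqrt\ell J$. Moreover,

$$0\le M(x)\le e^{r^2x^2/(2\gamma)},\qquad|M(x+iy)|\le\exp\{\ell\psi(x/\sqrt\ell)+r^2y^2/(2d)\}.$$

Define

$$\chi(s)=(2\pi d)^{-1/2}\int M(x+iy)\,e^{(x+iy-s)^2/(2d)}\,\mathrm dy .$$

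By Cauchy's theorem, this does not depend on $x$. Taking $x=s$ gives $\chi(s)=\int M(s+iy)\varphi_d(y)\,\mathrm dy$, which is real. The mean value property, applied to a circular normal variable, then gives $E_\theta\chi(Y_j)=M(\theta_j)$. The integrals converge absolutely because $\psi\le1$ and $r<1$.

The function $s^2/(2d)-\omega(s)$ is a maximum of two convex quadratics. Convex duality therefore inverts (3.1):

$$\inf_x\{\psi(x)+(x-s)^2/(2d)\}=\omega(s).$$

Optimizing over $x$ in the definition of $\chi$ now yields

$$|\chi(s)|\le(1-r^2)^{-1/2}e^{\ell\omega(s/\sqrt\ell)}=C\min\{n,\sqrt n\,e^{s^2/(4v)}\}.\tag{S.3}$$

We require both

$$\sum_j\chi(Y_j)\le n^{1+\zeta/2}\qquad\text{and}\qquad\sum_j\chi^2(Y_j)\le n^{2+\zeta/2}.\tag{S.4}$$

Under a prior in $\mathcal P(C_0)$, we have $0\le E\chi(Y_j)=EM(\theta_j)\le C$, and (S.3) gives $E\chi^2(Y_j)\le Cn\sqrt\ell$. The inequalities of Chebyshev and Markov give (a).

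Now suppose that $\sqrt\ell J$ contains at least $\xi'k$ means. Since $M\ge0$, the first sum in (S.4) has mean at least $\xi'kn^{1-\alpha+\zeta}=n^{1+\zeta+o(1)}$. Let $\Sigma=\sum_jE_\theta\chi^2(Y_j)$.

- If $\Sigma\le2n^{2+\zeta/2}$, Chebyshev's inequality shows that the first condition in (S.4) fails with probability tending to one.
- Otherwise, the second sum has mean $\Sigma$ and, by (S.3), variance at most $Cn^2\Sigma$. The second condition then holds with probability at most $Cn^2/\Sigma\le Cn^{-\zeta/2}$.

Both bounds are uniform in $\theta$, which proves (b). $\square$

**Proposition 1.** *Assume* (A1) *and* (A2), *and fix $\eta\in(0,1/5)$. There are $k$-minimax estimators $\delta$ such that, for each fixed $C_0$ and uniformly over $\pi'\in\mathcal P(C_0)$,*

$$G(\delta,\pi')\ge(1-5\eta)\sum_j\frac{8d_j^2}{t_j}\inf_{|x|\le\eta}p_j(x)-o(n/\sqrt L).\tag{S.5}$$

**Proof.** It suffices to treat large $n$, taking $\delta=Y$ otherwise.

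*The case $\alpha=0$.* Let $\sigma_j=\sqrt{\gamma+d_j}$, so that $t_j=\sigma_j\sqrt{2\ell}$. Put

$$T_j=\max_{i\ne j}|Y_i|/\sigma_i,\qquad\delta_j=Y_j+g_{d_j,\sigma_jT_j}(Y_j).$$

Let $T=\max_i|Y_i|/\sigma_i$, attained at the index $j^*$. Apply (S.2) conditionally on the other observations. This gives

$$e_j\le d_j^*E_\theta\Big[\frac{c_11\{j=j^*\}-c_01\{j\ne j^*\}}{T^2}\Big]-8(1-\eta)d_j^2\kappa(\theta_j)E_\theta\Big[\frac{1\{\sigma_jT_j\ge t_0\}}{\sigma_jT_j}\Big].$$

The first terms have a nonpositive sum over any set of size at least $k$, once $c_0(k-1)\min_jd_j^*\ge c_1\max_jd_j^*$. Hence $\delta$ is $k$-minimax for large $n$.

Under $\pi'$, the variable $T_j$ is independent of $\theta_j$. With probability tending to one, uniformly in $j$, we have $t_0\le\sigma_jT_j\le(1+\eta)t_j$. Integrating the second terms gives (S.5).

*The case $\alpha>0$, Step 1: an approximately $k$-minimax estimator.* Let $m=\lfloor k/3\rfloor$, $m'=\lceil m/2\rceil$ and $K=2\sqrt{\gamma+d_+}$. Intersect $\mathcal A_n$ with the event that fewer than $m'/2$ of the $|Y_j|$ exceed $K\sqrt L$. Under $\pi'$, the expected number of such exceedances is at most $2C_0ne^{-2L}=o(k)$. So (a) and (b) of Lemma 5 still hold.

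Put $g_j=g_{d_j,(1+2\eta)t_j}(Y_j)$, and define

$$\delta_j^\circ=Y_j+1_{\mathcal A_n}g_j,\qquad\Lambda_j=g_j^2+2g_j\varepsilon_j .$$

Then $e_j(\delta^\circ,\theta)=E_\theta(1_{\mathcal A_n}\Lambda_j)$. The $\Lambda_j$ are independent, and $E_\theta\Lambda_j^2\le C/L$. For $|S|=k$, it follows that

$$\sum_{j\in S}e_j(\delta^\circ,\theta)\le P_\theta(\mathcal A_n)\sum_{j\in S}E_\theta\Lambda_j+C\sqrt{k/L}.$$

By (S.2), $E_\theta\Lambda_j\le C/L$ always, and $E_\theta\Lambda_j\le0$ for large $n$ if $|\theta_j|<(1+\eta)t_j$. If fewer than $\xi k$ indices violate this last condition, the first term on the right is at most $C\xi k/L$. Otherwise it is at most $o(k/L)$, by (b). Since $\xi$ is arbitrary and $k/L\to\infty$,

$$\sup_\theta\max_{|S|=k}\sum_{j\in S}e_j(\delta^\circ,\theta)\le o(k/L).\tag{S.6}$$

Let $\theta^*$ be the $m'$th largest of the $|\theta_j|$, and suppose that $\theta^*>2K\sqrt L$. On $\mathcal A_n$, at least half of the $m'$ coordinates with the largest $|\theta_j|$ have $|\varepsilon_j|\ge\theta^*/2$. Markov's inequality gives $P_\theta(\mathcal A_n)\le4e^{-\theta^{*2}/(8d_+)}$. By the Cauchy–Schwarz inequality, the excess risk on $S$ is then at most $Cke^{-\theta^{*2}/(16d_+)}$. Combining this with (S.6), uniformly in $\theta$ and $S$,

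$$\sum_{j\in S}e_j(\delta^\circ,\theta)\le o(1)\,\frac{k}{(\theta^*+\sqrt L)^2}.\tag{S.7}$$

*Step 2: exact $k$-minimaxity.* Let $\delta^1$ be the estimator of Corollary 1(i) with $q=0$, and let $T$ be its order statistic. Since $2m'-1\le m$, the quantity $d_-T$ is at most $\theta^*$ plus the $m'$th largest of the $|\varepsilon_j|$. By (S.1), $E_\theta T\le C(\theta^*+\sqrt L)$. Inequality (2.2) and Jensen's inequality give

$$\sum_{j\in S}e_j(\delta^1,\theta)\le-\frac{k}{C(\theta^*+\sqrt L)^2}.\tag{S.8}$$

Set $\delta=(1-\eta)\delta^\circ+\eta\delta^1$. By convexity of the loss, (S.7) and (S.8) show that $\delta$ is $k$-minimax for large $n$.

*Step 3: the gain.* Convexity also gives $G(\delta,\pi')\ge(1-\eta)G(\delta^\circ,\pi')$. The $\Lambda_j$ remain independent under $\pi'$, so

$$G(\delta^\circ,\pi')\ge-P(\mathcal A_n)\sum_jE\Lambda_j-C\sqrt{n/L}.$$

By (S.2),

$$-E\Lambda_j\ge\frac{8(1-\eta)^2d_j^2}{(1+2\eta)t_j}\inf_{|x|\le\eta}p_j(x)-\frac CL .$$

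Now use (a) and $(1-\eta)^3/(1+2\eta)\ge1-5\eta$. $\square$

**Lower bound in Theorem 3.** Apply Proposition 1 with $\pi'=\pi$, and let $\eta\to0$. Formula (3.4) follows from $\tau_{\gamma,d}(0)=\sqrt{2(\gamma+d)}$. $\square$

### S5. Proof of Theorem 4

Let $\hat\beta$ be the least squares estimate from the coordinates in $P$, and put

$$\hat\gamma=|P|^{-1}\sum_{j\in P}\{(Y_j-x_j^{\mathrm T}\hat\beta)^2-d_j\}.$$

Under $\pi_{\gamma,\beta}$, we have $E\sum_{j\in P}\{x_j^{\mathrm T}(\hat\beta-\beta)\}^2\le q(\gamma+d_+)$. By (A3) and Chebyshev's inequality, $\max_j|x_j^{\mathrm T}(\hat\beta-\beta)|\to0$ and $\hat\gamma\to\gamma$ in probability. Both limits are uniform in $\beta$ and in $\gamma$ on compact sets.

Fix $\eta\in(0,1/5)$, and consider the finite grid of integer powers of $1+\eta$ in $[\eta,8/\eta]$. Let $\gamma'$ be the smallest grid point that is at least $(1+\eta)\hat\gamma$, or the largest grid point if there is none.

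Set $\delta_j=Y_j$ for $j\in P$. On the other coordinates, apply the estimator of Proposition 1 to $Y_j-x_j^{\mathrm T}\hat\beta$, with prior variance $\gamma'$ and subset size $k-|P|$. Then add back $x_j^{\mathrm T}\hat\beta$. Any set of $k$ coordinates contains at least $k-|P|$ coordinates outside $P$. Conditioning on $(Y_j)_{j\in P}$ therefore shows that $\delta$ is $k$-minimax, and that the conditional gain outside $P$ is never negative.

Replacing $(n,k)$ by $(n-|P|,k-|P|)$ preserves $\alpha$ and changes $n$, $\ell$ and $L$ by factors $1+o(1)$. Uniformly for $\gamma\in[\eta,1/\eta]$, with probability tending to one,

$$(1+\eta/2)\gamma\le\gamma'\le(1+\eta)^3\gamma,\qquad\max_j|x_j^{\mathrm T}(\hat\beta-\beta)|\le\eta.$$

On this event, the variables $\theta_j-x_j^{\mathrm T}\hat\beta$ for $j\notin P$ are conditionally independent. Their densities satisfy $p_j\le C_0\varphi_{\gamma'}$, with $C_0$ depending only on $\eta$, and

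$$\inf_{|x|\le\eta}p_j(x)\ge p_0e^{-2\eta^2/\gamma}\ge p_0e^{-2\eta}.$$

By Lemma 1(iii), or directly if $\alpha=1$, using $\gamma'$ in place of $\gamma$ multiplies each $t_j$ by at most $(1+\eta)^{3/2}$. Proposition 1 now gives

$$G(\delta,\pi_{\gamma,\beta})\ge\{(1-5\eta)e^{-2\eta}(1+\eta)^{-3/2}-o(1)\}\sum_{j=1}^n\frac{8p_0d_j^2}{t_j},$$

uniformly in $\beta$ and in $\gamma\in[\eta,1/\eta]$. Let $\eta=\eta_n$ tend to zero slowly enough, and apply Theorem 3. $\square$
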